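# A Square-Root Limit on Richer Questions for Crowd Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much crowd Entity Resolution (ER) can gain from better-informed workers or richer interfaces. We use the model of Whang, Lofgren and Garcia-Molina in which record pairs match independently with known probabilities and the entities are obtained by transitive closure. Answers are correct, and a strategy may output any set of pairs. We prove that on every instance, a strategy that asks $q$ yes/no questions of any kind can be replaced by one that asks $O_\varepsilon(q^2(1+1/d)^2)$ questions of the form "are these two records the same entity?" Here $d$ is the expected number of duplicates per record. The expected $F_1$ error grows by at most a factor of 1.21, plus $\varepsilon$. Thus, when $d$ is bounded below, no interface can reduce the number of questions below the order of its square root. Examples show that the bound is tight up to logarithmic factors, and that without independence the gap can be exponential.

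## I. INTRODUCTION

Entity Resolution (ER) groups records that describe the same object, and crowd ER pays humans to help with this task. Whang, Lofgren and Garcia-Molina [1] give a probabilistic framework for deciding what to ask. Each pair of records matches independently with a known probability. A global step, such as transitive closure, turns the matches into entities. Questions are chosen to raise the expected $F_1$ accuracy of the output.

Workers in [1] have only *local* information. They compare two records and may fail to match them even though a chain of other records links the two. The authors observe that a worker with *global* information could do better. One can go further and ask "does this set of a thousand records contain a duplicate?" or "which of these two clusterings is closer to the truth?" In this paper we ask how far such changes can reduce the number of questions on a given instance.

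At first sight the savings can be exponential. To illustrate, split the records into $b$ blocks of $b$ records. Suppose that one random block is an entity and that no other record has a duplicate. Binary search finds the block with $\lceil\log_2 b\rceil$ questions, while questions about pairs of records need $\Omega(b)$ attempts.

We show that independent matches cannot hide an entity in this way. Suppose the average record has at least a constant expected number of duplicates. If reaching accuracy 0.87 takes $Q$ same-entity questions, then reaching accuracy 0.9 takes $\Omega(\sqrt Q)$ yes/no questions, whatever they are and whoever answers them. No assumption is made on the shape of the graph or on the entity sizes. The result counts questions only. Its constants are large, and we make no claim about running time.

The paper makes the following contributions.

- We define local, global and arbitrary questions in the model of [1] with transitive closure (Section II).
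- We bound the moments of the number of correct pairs in an output by those of a Gaussian quadratic form (Section III).
- We simulate $q$ arbitrary questions by $O_\varepsilon(q^2(1+1/d)^2)$ global questions in two rounds, where $d$ is the expected number of duplicates per record. An expected $F_1$ error of $\eta$ becomes at most $1.21\eta+\varepsilon$. This gives the lower bound above (Section IV).
- We show that the number of questions is tight up to a squared logarithm, both for large and for small $d$. We also show that the step from local to global questions obeys no such limit (Section V).

## II. PRELIMINARIES

### A. ER Model

Let $R$ be a set of $n$ records. A *match probability graph* $P$ assigns a probability to each unordered pair of records. The *world* $W$ is the random graph that contains each pair independently with that probability. The *entities* are the connected components of $W$, and $[u]$ is the entity of record $u$.

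The gold standard $S$ is the set of ordered pairs $(u,v)$ with $u\ne v$ and $[u]=[v]$. We write $Y=E|S|$ and assume $Y>0$. The expected number of duplicates per record is $d=Y/n$.

We identify a set of ordered pairs with its 0/1 matrix, and write $\langle A,A'\rangle=\sum_{u,v}A_{uv}A'_{uv}$. Define

$$\bar S=S+I,\qquad \tau=E\bar S,\qquad \chi_u=\sum_v\tau_{uv}.$$

Thus $\tau_{uv}=\Pr([u]=[v])$, the number $\chi_u$ is the expected size of $[u]$, and $\sum_u(\chi_u-1)=Y$. The matrix $\bar S$ consists of all-ones diagonal blocks, so $\tau$ is positive semidefinite.

### B. Human Interaction

We distinguish three kinds of question.

- A *local* question asks whether the pair $uv$ is an edge of $W$. These are the questions of [1].
- A *global* question asks whether $[u]=[v]$.
- An *arbitrary* question returns one bit, which may depend in any way on $W$ and on any other knowledge of the worker.

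Local and global questions are answered correctly. A question with $a$ possible answers counts as $\lceil\log_2a\rceil$ arbitrary questions.

A *strategy with $q$ questions* knows $P$, may toss coins, asks at most $q$ questions adaptively, and returns an output.

### C. Evaluating ER

An *output* $O$ is any symmetric set of ordered pairs of distinct records. Its score is

$$F_1(O,S)=\frac{2|O\cap S|}{|O|+|S|},$$

taken to be 1 if both sets are empty. The *accuracy* of a strategy is its expected score. In [1] the output is produced from the answers by a fixed ER algorithm, which is a special case of our definition.

### D. Probabilistic Tools

We use four classical results. The first two concern finitely many independent bits. An event is *increasing* if it is preserved when bits change from 0 to 1, and *decreasing* if its complement is increasing.

- **BK inequality [2].** Increasing events $\mathcal E_1,\dots,\mathcal E_k$ *occur disjointly* if there are pairwise disjoint sets of 1-bits such that the $i$th set alone forces $\mathcal E_i$. This has probability at most $\prod_i\Pr(\mathcal E_i)$.
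- **Harris inequality [3].** Conditioning on a decreasing event cannot raise the probability of an increasing event.
- **Isserlis formula [4].** Let $g$ be a centered Gaussian vector with covariance $\tau$. Then $E[g_{v_1}\cdots g_{v_{2k}}]$ is the sum, over all pairings of $\{1,\dots,2k\}$, of $\prod_{\{i,j\}}\tau_{v_iv_j}$.
- **Hoeffding's lemma [5].** If $X$ takes values in an interval of length $r$, then $Ee^{\lambda(X-EX)}\le e^{\lambda^2r^2/8}$.

We also use a standard consequence of Jensen's inequality. If $\lambda>0$ and $Ee^{\lambda X_i}\le e^{a}$ for $i=1,\dots,m$, then

$$E\max_iX_i\le(\ln m+a)/\lambda.\tag{1}$$

## III. FLUCTUATIONS OF THE GOLD STANDARD

Once its coins are fixed, a strategy with $q$ questions has at most $2^q$ possible outputs. It can do no better than pick the best of them after seeing $S$. In this section we bound how far the best of $2^q$ outputs can exceed its own expectation.

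### A. A Gaussian Comparison

We begin with a folklore fact about trees.

**Proposition 3.1.** *Let $v_1,\dots,v_{2k}$ be a list of records, with repetitions allowed, such that every entity contains an even number of entries. Then the entries can be paired so that the pairs are joined by edge-disjoint paths of $W$, possibly of length zero.*

*Proof:* Fix a spanning forest of $W$. Among the pairings that stay within entities, take one that minimizes the total length of the forest paths. Suppose the paths from $u$ to $v$ and from $u'$ to $v'$ share an edge, with $u$ and $u'$ on the same side of it. Pairing $u$ with $u'$ and $v$ with $v'$ lowers the total length by at least 2, a contradiction. ∎

This yields an inequality of the same form as Newman's Gaussian inequality for ferromagnets [6].

**Proposition 3.2.** *Let $A$ be a matrix with nonnegative entries, and let $g$ be a centered Gaussian vector with covariance $\tau$. For every integer $k\ge0$,*

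$$E\langle A,\bar S\rangle^k\le E(g^\top Ag)^k.$$

*Proof:* After expanding both powers, it suffices to show

$$E\big[\bar S_{v_1v_2}\cdots\bar S_{v_{2k-1}v_{2k}}\big]\le E[g_{v_1}\cdots g_{v_{2k}}].$$

If the product on the left is 1, then every entity contains an even number of entries. By Proposition 3.1, there is a pairing whose connection events occur disjointly. For a fixed pairing, the BK inequality bounds the probability of this by $\prod_{\{i,j\}}\tau_{v_iv_j}$. Summing over pairings gives the right side, by the Isserlis formula. ∎

### B. The Best of Many Outputs

We now apply the usual calculation for Gaussian quadratic forms, as in [7]. Write $x_+=\max\{x,0\}$.

**Proposition 3.3.** *Let $q\ge2$, $0<\gamma\le1/4$ and $\ell,b>0$. Consider a family of at most $2^q$ symmetric matrices with nonnegative entries. Suppose each matrix $A$ has row sums $a_u$ with $a_u\chi_u\le\ell$ for all $u$, and satisfies one of the following:*

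*(i) its entries are at most 1, and $\sum_ua_u\chi_u^2\le2\ell b$;*

*(ii) it is positive semidefinite, and $\langle A,\tau\rangle\le2b$.*

*Then*

$$E\max_A\langle A,\bar S-\tau\rangle_+\le q\ell/\gamma+4\gamma b.$$

*Proof:* Let $X$ be the diagonal matrix with entries $\chi_u$. Put $M=\tau^{1/2}A\tau^{1/2}$ and $M'=X^{1/2}AX^{1/2}$. The matrix $X-\tau$ is a graph Laplacian, so it is positive semidefinite. Hence $J=\tau^{1/2}X^{-1/2}$ has operator norm at most 1. Since $M=JM'J^\top$, the operator and Frobenius norms of $M$ are at most those of $M'$.

For every vector $y$,

$$|y^\top M'y|\le\sum_{u,v}A_{uv}\frac{\chi_uy_u^2+\chi_vy_v^2}{2}=\sum_ua_u\chi_uy_u^2,$$

so $\|M\|\le\ell$. In case (i),

$$\|M\|_F^2\le\sum_{u,v}A_{uv}^2\chi_u\chi_v\le\sum_ua_u\chi_u^2\le2\ell b.$$

In case (ii), $M$ is positive semidefinite, so $\|M\|_F^2\le\|M\|\operatorname{tr}M\le2\ell b$.

Let $\theta_i$ be the eigenvalues of $M$, whose sum is $\langle A,\tau\rangle$, and let $\lambda=\gamma/\ell$. The variable $g^\top Ag$ is distributed as $\sum_i\theta_i\xi_i^2$ for independent standard Gaussians $\xi_i$. Since $|2\lambda\theta_i|\le1/2$, the expectation $Ee^{\lambda|g^\top Ag|}$ is finite. We may therefore sum Proposition 3.2 over the exponential series, which gives

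$$Ee^{\lambda\langle A,\bar S-\tau\rangle}\le\prod_i\frac{e^{-\lambda\theta_i}}{\sqrt{1-2\lambda\theta_i}}\le e^{2\lambda^2\|M\|_F^2}\le e^{4\lambda^2\ell b}.$$

The middle step uses $-\ln(1-x)-x\le x^2$ for $|x|\le1/2$. Now apply (1) to these variables and the constant 0, using $\ln(2^q+1)\le q$. ∎

### C. The Number of True Pairs

The score $F_1$ is a ratio, so we also need to know that $|S|$ is rarely far below its mean. Hutchcroft [8] proves a statement of this kind for the size of the largest component. We give a short proof of the version we need.

**Proposition 3.4.** *For every $y\ge1$, $\Pr(|S|\le y)\le7\sqrt{y/Y}$.*

*Proof:* Let $\delta=\Pr(|S|\le y)$, and assume $\delta>0$. Mark each record independently with probability $y^{-1/2}$. Let $\mathcal E$ be the event that some entity has two marked records. It is increasing in the edges and the marks. If $|S|\le y$, there are at most $y/2$ unordered true pairs, so a union bound gives $\Pr(\mathcal E)\le1-\delta/2$.

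Let $r_T$ be the number of marks in entity $T$, and let $\nu=\sum_T\lfloor r_T/2\rfloor$. By Proposition 3.1, $\mathcal E$ occurs $\nu$ times disjointly. The BK inequality gives $\Pr(\nu\ge k)\le(1-\delta/2)^k$, and so $E\nu^2\le8/\delta^2$. Therefore

$$Y/y=E\sum_Tr_T(r_T-1)\le6E\nu^2\le48/\delta^2.\qquad∎$$

## IV. SIMULATING ARBITRARY QUESTIONS

Our simulation does not try to answer the original questions. It estimates $|O\cap S|$ for all $2^q$ possible outputs at once, and then picks a good one. We will see that each pair of $O$ either matters little, can be handled through $\tau$ alone, or involves only records whose expected entity size is large. There are few records of the last kind, so we can reach them by sampling.

Throughout this section,

$$\Lambda=q(1+n/Y)=q(1+1/d).$$

### A. Sampling Algorithm

Fix $q\ge2$, a bound $B\ge Y$ on the output size, and a precision $\gamma$ such that $1/\gamma\ge8$ is an integer. Set

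$$L=\frac{\gamma^2B}{q},\qquad L'=\gamma^7L,\qquad K=\Big\lceil\frac{n+Y}{L'}\Big\rceil,\qquad \mu=\frac9{\gamma^2},\qquad N=\frac{64\mu^4q}{\gamma^{10}}.$$

A *scale* is a number $s\in\{1,2,4,\dots\}$ with $s<2n$. For each scale, let

$$t_s=\frac{n+Y}{Ks},\qquad V_s=\{u:\chi_u\ge t_s\}.$$

A *draw* picks a record $u$ with probability $\chi_u/(n+Y)$, and then a uniform number $t\in[0,\chi_u]$. The draw is *$s$-valid* if $t\le t_s\le\chi_u$. For each $u\in V_s$,

$$\Pr(\text{the draw picks }u\text{ and is }s\text{-valid})=\frac1{Ks}.\tag{2}$$

In this way one set of draws serves all scales. All draws below are independent.

**Algorithm 1: Sample Entities**

1. *First round.* Make $\mu K$ draws. Ask the global question for every pair of drawn records.
2. For an entity $T$ and a scale $s$, *keep* $(T,s)$ if $T$ contains at least three $s$-valid draws and these are not all the same record. Represent $T$ by one of its drawn records.
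3. Let $Z=\sum_{(T,s)\text{ kept}}s^2$. If $Z=0$, stop.
4. *Second round.* Run $N$ independent trials. In each trial:
   - choose a kept $(T,s)$ with probability $s^2/Z$;
   - make two batches of $K$ draws, and compare each drawn record with the representative of $T$;
   - let $U$ and $U'$ be the lists of $s$-valid draws in $T$ from the two batches.

Since $K\le2\gamma^{-9}\Lambda$, the algorithm asks at most $(\mu K)^2+2KN=O(\gamma^{-27}\Lambda^2)$ global questions.

### B. Estimating the Number of Correct Pairs

Let $O$ be an output with $|O|\le B$. Let $d_u$ be the degree of $u$ in $O$, so that $\sum_ud_u\le B$. Put $s_0=\sqrt{\gamma^3L}$. For a pair $(u,v)\in O$, write $D=\max\{d_u,d_v\}$, and place the pair in the first class below whose condition it meets.

| Class | Condition | Treatment |
|---|---|---|
| $O_0$ | $\min\{d_u,d_v\}<\gamma^2D$, or $d_w\le\gamma\chi_w$ for some $w\in\{u,v\}$ | ignored |
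| $O_1$ | $D\le s_0$ | estimated from $\tau$ |
| $O_2$ | $\min\{\chi_u,\chi_v\}<L'/D$ | ignored |
| $O_3$ | all remaining pairs | estimated by sampling |

These classes are symmetric and do not depend on $W$. Let $O_3^s$ consist of the pairs of $O_3$ with $s/2<D\le s$. Both records of such a pair lie in $V_s$, because $L'/D\ge L'/s\ge t_s$.

For a trial at scale $s$, define

$$X_O=Z\sum_{u\in U,\,v\in U'}(O_3^s)_{uv}$$

if both lists have length at most $\gamma^{-2}$, and $X_O=0$ otherwise. Let $\bar X_O$ be the average over the trials, or 0 if $Z=0$. Our estimate of $|O\cap S|$ is

$$\operatorname{est}(O)=\langle O_1,\tau\rangle+\bar X_O.$$

**Proposition 4.1.** *For every fixed family of at most $2^q$ outputs, each of size at most $B$,*

$$E\max_O\big|\operatorname{est}(O)-|O\cap S|\big|\le39\gamma B.$$

*Proof:* At most $B$ records have $d_u\ge1$. Hence

$$\sum_{u:\,d_u\ge1}\chi_u\le Y+B\le2B,\qquad\sum_{u:\,d_u\ge1}|[u]|\le|S|+B.\tag{3}$$

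We treat the four classes in turn. Each maximum below is over the family.

*1) Class $O_0$:* We count unordered pairs. By (3), at most $2\gamma B$ of them touch a record $w$ with $d_w\le\gamma\chi_w$.

Now consider a pair inside an entity $T$ with $d_u<\gamma^2d_v$. If $|T|\le\gamma d_v$, charge the pair to $v$. Each $v$ receives at most $\gamma d_v$ such charges, for a total of at most $\gamma B$. Otherwise $d_u<\gamma|T|$, and we charge the pair to $u$. By (3), these charges total at most $\gamma(|S|+B)$. Doubling to count ordered pairs gives

$$E\max|O_0\cap S|\le10\gamma B.$$

*2) Class $O_1$:* A record that occurs in $O_1$ has $d_u\le s_0$ and $\chi_u<s_0/\gamma$. The row sums of $O_1$ thus satisfy $a_u\chi_u\le L$, and (3) gives $\sum_ua_u\chi_u^2\le2LB$. Proposition 3.3(i), with $\ell=L$ and $b=B$, gives

$$E\max\langle O_1,\bar S-\tau\rangle_+\le5\gamma B.$$

For the other direction we take complements within the fixed set

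$$H=\{(u,v):u\ne v,\ \tau_{uv}\ge\gamma,\ \chi_u\le s_0/\gamma,\ \chi_v\le s_0/\gamma\}.$$

Any symmetric subset of $H$ has row sums $a_u\le(\chi_u-1)/\gamma$. It follows that $a_u\chi_u\le s_0^2/\gamma^3=L$ and $\sum_ua_u\chi_u^2\le LY$. So Proposition 3.3(i) also applies, with the same parameters, to $H$ and to the family of sets $H\setminus O_1$.

Pairs in $O_1\setminus H$ have $\tau_{uv}<\gamma$. Therefore

$$\langle O_1,\tau-\bar S\rangle\le\gamma B+\langle H,\tau-\bar S\rangle+\langle H\setminus O_1,\bar S-\tau\rangle.$$

The middle term has mean zero, so its positive and negative parts have the same expectation, which is at most $5\gamma B$. The last term contributes at most $5\gamma B$ to the expected maximum. Adding the two directions,

$$E\max\big|\langle O_1,\tau\rangle-|O_1\cap S|\big|\le16\gamma B.$$

*3) Class $O_2$:* In each unordered pair of $O_2$, choose a record $w$ with $\chi_w<L'/D$. Call the other record $z$, and put $w$ into a set $\Gamma_z$. The pair is not in $O_0$ or $O_1$, so $d_z\ge\gamma^2D$ and $D>s_0$. Hence

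$$d_w\chi_w\le L',\qquad\frac{\chi_w}{d_z}\le\frac{L'}{\gamma^2s_0^2}=\gamma^2.\tag{4}$$

Define the positive semidefinite matrix

$$A=\sum_{z:\,\Gamma_z\ne\emptyset}\frac1{d_z}\mathbf 1_{\Gamma_z}\mathbf 1_{\Gamma_z}^\top.$$

Since $|\Gamma_z|\le d_z$, its row sums satisfy $a_w\le d_w$. By (4), we have $a_w\chi_w\le L'$ for all $w$, and

$$\langle A,\tau\rangle\le\sum_z\sum_{w\in\Gamma_z}\frac{\chi_w}{d_z}\le\gamma^2B.$$

Proposition 3.3(ii), with $\ell=L'$ and $b=\gamma^2B$, gives

$$E\max\langle A,\bar S\rangle\le(\gamma^2+\gamma^8+4\gamma^3)B\le2\gamma^2B.$$

By the Cauchy–Schwarz inequality, with sums over nonempty $\Gamma_z$,

$$\Big(\frac{|O_2\cap S|}2\Big)^2=\Big(\sum_z|\Gamma_z\cap[z]|\Big)^2\le\Big(\sum_zd_z\Big)\sum_z\frac{|\Gamma_z\cap[z]|^2}{d_z}\le B\langle A,\bar S\rangle.$$

Jensen's inequality now yields $E\max|O_2\cap S|\le3\gamma B$.

*4) Class $O_3$, bias:* Let $m_{T,s}=|O_3^s\cap(T\times T)|$, so that $|O_3\cap S|=\sum_{T,s}m_{T,s}$. Write $E'$ for expectation given $W$ and the first round. By (2),

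$$E'\bar X_O=\sum_{(T,s)\text{ kept}}\kappa_{T,s}^2\,m_{T,s},$$

where $\kappa_{T,s}$ is the probability that $K-1$ draws include fewer than $\gamma^{-2}$ that are $s$-valid and in $T$. In particular $E'\bar X_O\le|O_3\cap S|$. We bound the shortfall in three cases, which cover every $(T,s)$ with $m_{T,s}>0$.

*Case $|T\cap V_s|<\gamma s$.* Charge each unordered pair to an endpoint $v$ with $d_v=D$. This record determines both $T$ and $s$, so it receives at most $\gamma s\le2\gamma d_v$ charges. These terms total at most $4\gamma B$ ordered pairs.

*Case $|T|>s/\gamma$.* Every record $u$ in such a pair has $d_u\le s<\gamma|[u]|$. By (3), these terms total at most $\gamma(|S|+B)$, whose expectation is at most $2\gamma B$.

*Case $|T\cap V_s|\ge\max\{2,\gamma s\}$ and $|T|\le s/\gamma$.* Call such a $(T,s)$ *regular*. Among $K-1$ draws, the expected number that are $s$-valid and in $T$ is at most $1/\gamma$. Markov's inequality gives $\kappa_{T,s}\ge1-\gamma$. The regular terms that are kept thus lose at most $2\gamma B$ in total.

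To bound the chance that a regular $(T,s)$ is not kept, split $T\cap V_s$ into two parts, each with at least a third of its records. Split the first-round draws into three groups of $3K/\gamma^2$. By (2), a given group has no $s$-valid draw in a given part with probability at most $e^{-1/\gamma}$. If the first two groups hit the first part and the third group hits the second, then $(T,s)$ is kept.

A regular $(T,s)$ has $\gamma|T|\le s\le|T|/\gamma$. Each entity therefore has at most $2\log_2(1/\gamma)+1\le1/\gamma$ regular scales. Given $W$, the probability that one of them is not kept is at most $3e^{-1/\gamma}/\gamma\le\gamma$. The entities for which this happens do not depend on $O$, and in expectation they contain at most $\gamma Y$ ordered pairs.

Together, the three cases give

$$E\max\big(|O_3\cap S|-E'\bar X_O\big)\le9\gamma B.$$

*5) Class $O_3$, sampling error:* An entity of size 1 is never kept. For any other entity $T$, put $x=\mu|T|$. Given $W$, a union bound over triples of draws shows that $(T,s)$ is kept with probability at most $\min\{1,(x/s)^3\}$. The scales are powers of two, so

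$$\sum_ss^2\min\{1,(x/s)^3\}\le\tfrac43x^2+2x^2\le4x^2.$$

Since $\sum_{|T|\ge2}|T|^2\le2|S|$, we get $EZ\le8\mu^2Y$.

Given $W$ and the first round, the $N$ values of $X_O$ are independent and lie in $[0,Z\gamma^{-4}]$. Hoeffding's lemma and (1), applied to both signs of every output, give

$$E'\max|\bar X_O-E'\bar X_O|\le Z\gamma^{-4}\sqrt{\frac{\ln2^{q+1}}{2N}}\le Z\gamma^{-4}\sqrt{\frac qN}=\frac{\gamma Z}{8\mu^2}.$$

The expectation of the right side is at most $\gamma B$.

The five bounds add up to $(10+16+3+9+1)\gamma B=39\gamma B$. ∎

### C. Choosing the Output

We have not estimated $|S|$, so we cannot rank the outputs by $F_1$. We rank them by the geometric mean of precision and recall, known as the Fowlkes–Mallows index [9]:

$$c(O)=\frac{|O\cap S|}{\sqrt{|O|\,|S|}},$$

with $c(O)=0$ if the denominator is zero. This ranking does not require $|S|$. The change of score is the source of the factor 1.21 in our main result.

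**Proposition 4.2 (main result).** *Let $P$ be any match probability graph with $Y>0$, let $q\ge1$, and let $0<\varepsilon<1$. Suppose a strategy with $q$ arbitrary questions has accuracy $\alpha$. Then some strategy that asks*

$$(2/\varepsilon)^{O(1)}\,q^2(1+1/d)^2$$

*global questions, in at most two rounds, has accuracy at least*

$$\max\{\alpha^2,\ 1-1.21(1-\alpha)\}-\varepsilon.$$

*Proof:* We may assume $q\ge2$. Let $\beta=(\varepsilon/40)^2$. If $Y<1/\beta$, then $n\le\Lambda/\beta$, and we ask about all pairs and output $S$. So assume $\beta Y\ge1$.

Fix the coins of the given strategy so that its accuracy is at least $\alpha$. It then has at most $2^q$ possible outputs. Let $f$ be the largest score among them, so that $Ef\ge\alpha$.

Let $\mathcal G$ be the event $\beta Y<|S|\le Y/\beta$. By Proposition 3.4 and Markov's inequality, $\mathcal G$ fails with probability at most $7\sqrt\beta+\beta$. Discard the outputs whose size is outside $[\beta^2Y,\,Y/\beta^2]$. On $\mathcal G$, each discarded output has score at most $2\beta$.

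Run Algorithm 1 with $B=Y/\beta^2$ and $1/\gamma=\lceil8/\beta^4\rceil$. Return a remaining output $\hat O$ that maximizes $\operatorname{est}(O)/\sqrt{|O|}$. Let $\Delta$ be the largest estimation error among the remaining outputs. If none remain, return the empty set and put $\Delta=0$.

On $\mathcal G$, each remaining output has $\sqrt{|O||S|}\ge\beta^{3/2}Y$ and $c(O)\ge F_1(O,S)$. Hence, on $\mathcal G$,

$$c(\hat O)\ge f-2\beta-\frac{2\Delta}{\beta^{3/2}Y}.$$

Proposition 4.1 now gives

$$Ec(\hat O)\ge\alpha-7\sqrt\beta-3\beta-78\gamma\beta^{-7/2}\ge\alpha-20\sqrt\beta=\alpha-\varepsilon/2.$$

It remains to return to $F_1$. Precision $x$ and recall $y$ satisfy $x+y\le1+xy$ and $xy=c^2$. So $F_1\ge2c^2/(1+c^2)$, which also holds trivially when $c=0$. This implies $F_1\ge c^2$ and

$$1-F_1\le\frac{1+c}{1+c^2}(1-c)\le\frac{1+\sqrt2}2(1-c)\le1.21(1-c).$$

Taking expectations, with Jensen's inequality for $c^2$, proves both bounds. ∎

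Read in the other direction, this is a lower bound for every interface. Let $Q_P(a)$ be the least number of global questions that achieves accuracy $a$ on $P$. Any strategy with $q\ge1$ arbitrary questions and accuracy at least $1-\eta$ satisfies

$$q=\Omega_\varepsilon\!\left(\frac{\sqrt{Q_P(1-1.21\eta-\varepsilon)}}{1+1/d}\right).$$

The values $\eta=0.1$ and $\varepsilon=0.009$ give the statement in Section I.

## V. TIGHTNESS AND SEPARATIONS

In the lower bounds below we fix the coins of the strategy, so it is deterministic. We also use one observation several times. Suppose that, given everything a strategy has learned, each pair in some part of its output is in $S$ with probability at most $p$. Then that part contributes at most $2p$ to the expected score, because the denominator of $F_1$ is at least $|O|$.

### A. The Square Is Necessary

Our first example is a star with few attached leaves. A knowledgeable worker can list them, while global questions must search for them.

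**Proposition 5.1.** *For every sufficiently large multiple $k$ of 200, there are arbitrarily large instances with $d\ge1$ on which $q=\Theta(k\log k)$ arbitrary questions achieve accuracy 0.99, while accuracy 0.1 requires $\Omega(k^2)=\Omega(q^2/\log^2q)$ global questions.*

*Proof:* Let $\delta=1/200$ and let $w\ge1$ be any integer. Take one hub record and $m=\delta k^2$ groups of $w$ records. Pairs inside a group have probability 1. One record of each group matches the hub with probability $p=k/m$. All other probabilities are 0.

Let $J$ be the number of groups attached to the hub. Its mean is $k$ and its variance is at most $k$. Since $|S|\ge J^2w^2$, we have $Y\ge k^2w^2\ge n$.

With probability at least $1-1/k$ we have $J\le2k$. In that case $2k\lceil\log_2(m+1)\rceil$ bits list the attached groups and determine $S$.

Now take a strategy with at most $\delta m/2$ global questions. Whenever a question touches a group, reveal whether that group is attached. This determines the answer. Let $J'\le J$ be the number of attached groups revealed. Then $EJ'\le\delta mp=\delta k$.

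At the end, at most $\delta k^2w^2+2J'^2w^2$ ordered pairs are known to be in $S$. Every other pair has conditional probability at most $p$. When $J\ge k/2$, the known pairs contribute at most

$$\frac{2(\delta k^2+2J'^2)}{J^2}\le8\delta+\frac{8J'}k$$

to the score. By Chebyshev's inequality, $\Pr(J<k/2)\le4/k$. The accuracy is thus at most $16\delta+2p+4/k$, which is below 0.1 for large $k$. ∎

### B. Few Duplicates

The dependence on $d$ is also necessary. The next example covers values of $d$ from order $1/n$ up to a constant.

**Proposition 5.2.** *Let every pair have probability $p\le1/(2n)$, where $n^2p$ exceeds a sufficiently large constant. Then $d=\Theta(np)$, and $q=\Theta(Y\log n)$ arbitrary questions achieve accuracy 0.99. Accuracy 0.1 requires $\Omega(n^2)=\Omega(\Lambda^2/\log^2\Lambda)$ global questions, where $\Lambda=q(1+1/d)$.*

*Proof:* Counting paths gives $p\le\tau_{uv}\le\sum_{j\ge1}n^{j-1}p^j\le2p$ for $u\ne v$. Hence $n(n-1)p\le Y\le2n(n-1)p<n$.

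With probability at least 0.99, at most $100Y$ records have a duplicate. Listing each of them with the first record of its entity takes $\Theta(Y\log n)$ bits. For this value of $q$ we have $\Lambda=\Theta(n\log n)$.

Take a strategy with $Q\le\delta n(n-1)$ global questions. After each YES, reveal the whole entity involved. At any time, the edges among unrevealed records follow their original product distribution, conditioned on the NO answers among those records. This condition is a decreasing event. By the Harris inequality, each pair of unrevealed records is in $S$ with conditional probability at most $2p$. The expected number of revealed entities is therefore at most $2pQ\le2\delta Y$.

Three distinct records $u,v,w$ in one entity are joined to some record $z$ by edge-disjoint paths. As in [10], the BK inequality bounds the probability of this by

$$\sum_z\tau_{uz}\tau_{vz}\tau_{wz}\le12p^2+8np^3\le16p^2.$$

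The expected number of such ordered triples is thus at most $8Y$. For any integer $j\ge2$, it follows that entities with more than $j$ records contain at most $8Y/(j-1)$ ordered pairs in expectation. The revealed entities then contain at most $(2\delta j^2+8/(j-1))Y$ ordered pairs in expectation.

By Proposition 3.4, whenever $\beta Y\ge1$ the accuracy is at most

$$7\sqrt\beta+4p+\frac2\beta\Big(2\delta j^2+\frac8{j-1}\Big).$$

Choose the constant $\beta$ small, then $j$ large, then $\delta$ small. For large $n^2p$, this bound is below 0.1. ∎

### C. Independence Is Necessary

Proposition 4.2 fails for general distributions over partitions. Consider the block example of Section I, in which $n=b^2$ and $d=1-1/b$. There, $\lceil\log_2b\rceil$ arbitrary questions achieve accuracy 1.

A strategy with $Q\le b/100$ global questions hears a YES with probability at most $1/100$. If it hears none, every pair is in $S$ with conditional probability at most $1/(b-Q)$. Its accuracy is thus at most $0.01+2/(b-Q)$, and the gap is exponential.

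### D. Local Questions

Local questions are a special case of arbitrary ones, so Proposition 4.2 lets global questions simulate them. No bound independent of $n$ holds in the other direction.

**Proposition 5.3.** *For every even $n\ge4$, there is an instance with $d\ge1$ on which one global question achieves accuracy 1, while accuracy 0.9 requires at least $n^2/45$ local questions.*

*Proof:* Take two groups of $n/2$ records, with probability 1 inside each group. Give each cross pair the probability $p$ defined by $(1-p)^{n^2/4}=1/2$, so that $p<3/n^2$. The gold standard is equally likely to be $S_1$, with the groups separate, or $S_2$, with the groups merged. One global question decides which.

Let $r=|S_2|/|S_1|>2$. Adding pairs of $S_1$ to an output cannot lower its score against either $S_1$ or $S_2$. An output that contains $S_1$ and has size $x|S_1|$, where $1\le x\le r$, has scores that sum to

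$$\frac2{1+x}+\frac{2x}{x+r}.$$

This function decreases up to $x=\sqrt r$ and then increases. Its maximum is the endpoint value $1+2/(1+r)\le5/3$. So every fixed output has expected score at most $5/6$.

A strategy with $Q$ local questions returns a fixed output unless a cross pair is answered YES, which has probability at most $Qp$. Its accuracy is at most $5/6+Qp$, and the claim follows. ∎

## VI. RELATED WORK

Our model and the distinction between local and global evidence come from [1], which proves that expected accuracy is #P-hard to compute and gives heuristics for selecting local questions. Later work on question order [11], [12] mostly uses global questions. Mazumdar and Saha [13] bound the number of global questions needed for exact recovery when similarities are generated from the true clustering. In comparison, we relate different kinds of question on the same instance.

Several systems use richer interfaces, including multi-record tasks [14], [15] and attribute questions [16]. The closest theoretical results concern exact recovery in the worst case. Finding $k$ clusters takes $\Theta(nk)$ pair queries (see [17], [19]). Chakrabarty and Liao [18] show that $O(n)$ queries suffice if a query returns the number of clusters that meet a subset, and Black, Lee, Mazumdar and Saha [19] give near-linear nonadaptive bounds. These results compare worst cases for particular interfaces. Our bound holds for every match probability graph and every interface, and it does not depend on $n$ when $d$ is bounded below. We know of no earlier bound of this kind.

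Marchant and Rubinstein [20] use importance sampling to estimate the F-measure of a given ER output. Algorithm 1 also uses importance sampling, but it must evaluate exponentially many outputs from one sample.

The world $W$ is an instance of Bernoulli percolation. Bounding connection probabilities by splitting trees into disjoint pieces goes back to Aizenman and Newman [10], and Hutchcroft [8] uses the BK inequality to control the largest component on arbitrary graphs. Propositions 3.2 and 3.4 are short arguments in this tradition, and we claim no priority for them. The examples of Section V also use standard methods. Our main contribution is the simulation in Propositions 4.1 and 4.2.

## VII. CONCLUSION

We have bounded the benefit of richer questions in crowd ER with independent matches and transitive closure. Moving from local to global questions can replace $\Omega(n^2)$ questions by one. When the expected number of duplicates per record is bounded below, any further change of interface can at best reduce the count to the order of its square root, allowing for a factor of 1.21 and an additive $\varepsilon$ in the error. Some instances attain this reduction up to a logarithmic factor. It remains open whether that logarithmic gap can be closed, whether the factor 1.21 can be reduced, and whether $q$ local questions can be simulated by nearly linearly many global ones.
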